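# Generalization Bounds for Kernelized Elastic Net Regularization from a Single Net

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the generalization bound of Feng, Yang, Lv, Zhao and Suykens for kernelized elastic net regularization. The original proof confines the estimator to a large ball and invokes a concentration theorem for localized empirical processes. We cover the unit ball once, at one radius, and let the elastic net penalty absorb the discretization error. The only probabilistic tools are Jensen's and Markov's inequalities and the exchangeability of two independent samples. Chaining, Talagrand's inequality and local Rademacher averages are neither used nor imported by citation. The original bound is recovered for all regularization parameters, with no logarithmic loss. The same argument improves the term governed by the $\ell^1$-penalty and removes the restriction $p<2$ on the capacity exponent.

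**Keywords:** Elastic net regularization, kernelized dictionary, covering number, symmetrization, generalization bounds

## 1. Introduction and Motivation

The elastic net (Zou and Hastie, 2005) adds a quadratic penalty to the Lasso. Feng et al. (2016a) placed this penalty on the coefficients of a kernel expansion and named the resulting model KENReg. Their main result, Theorem 6, is a high-probability bound on its prediction error. Our purpose is to prove that theorem from first principles.

Let $\mathcal X\subset\mathbb R^d$ be compact and let $\mathcal Y\subset\mathbb R$. The sample $\mathbf z=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, is drawn i.i.d. from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. The goal is to estimate $f_\rho(x)=\mathbb E(y\mid x)$ in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_{\mathcal X}}$, where $\rho_{\mathcal X}$ is the law of $x$.

Let $\mathcal K$ be a measurable positive semidefinite kernel with $|\mathcal K|\le1$, and let $(\mathcal H_{\mathcal K},\|\cdot\|_{\mathcal K})$ be its reproducing kernel Hilbert space. For $\alpha\in\mathbb R^m$ and $\lambda_1,\lambda_2>0$, put

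$$
f_\alpha=\sum_{i=1}^m\alpha_i\mathcal K(x_i,\cdot),\qquad
\mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(y_i-f(x_i))^2,\qquad
\Omega(\alpha)=\lambda_1\|\alpha\|_1+\lambda_2\|\alpha\|_2^2 .
$$

The estimator is

$$
\text{(KENReg)}\qquad f_{\mathbf z}=f_{\alpha_{\mathbf z}},\qquad
\alpha_{\mathbf z}=\arg\min_{\alpha\in\mathbb R^m}\ \mathcal E_{\mathbf z}(f_\alpha)+\Omega(\alpha).\tag{1}
$$

Feng et al. (2016a) first display the model without the factor $1/m$. They pass to the averaged form (1) in their Section 3, and it is for this form that they prove Theorem 6.

Section 2 states the bound and explains why one net suffices. Section 3 relates the argument to earlier work, and Section 4 concludes. The complete proof is in Appendices A and B.

## 2. Generalization Bounds of Kernelized Elastic Net Regularization

### 2.1 Generalization Bounds with Positive Semidefinite Kernels

Let $B_R$ be the closed ball of radius $R$ about the origin in $\mathcal H_{\mathcal K}$, and let $\mathcal N_2$ be the $\ell^2$-empirical covering number, recalled in Appendix A. Write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\bar f=(-1)\vee(f\wedge1)$ for the projection of $f$ onto $[-1,1]$.

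**Assumption 1** *There are constants $p>0$, $0<\beta\le1$ and $c_1,c_2>0$ such that:*

*(i) $\mathcal Y\subset[-1,1]$;*

*(ii) $\log\mathcal N_2(B_1,\eta)\le c_1\eta^{-p}$ for every $\eta>0$;*

*(iii) $\inf_{g\in\mathcal H_{\mathcal K}}\{\|g-f_\rho\|_\rho^2+\lambda\|g\|_{\mathcal K}^2\}\le c_2\lambda^\beta$ for every $\lambda>0$.*

This is Assumption 5 of Feng et al. (2016a) without the requirement $p<2$. Below, $\lesssim$ hides a factor depending only on $p$, $c_1$ and $c_2$. Set

$$
R_1=1/\lambda_1,\qquad R_2=\sqrt{m/\lambda_2}.
$$

**Theorem 2** *Under Assumption 1, fix any $\lambda_1,\lambda_2,\lambda>0$ and $0<\delta<1$. With probability at least $1-\delta$, the estimator (1) satisfies*

$$
\|\bar f_{\mathbf z}-f_\rho\|_\rho^2\lesssim
\lambda^\beta+\frac{\lambda_1}{\lambda}+\frac{\lambda_2}{m\lambda^2}
+\frac{1+\lambda^{\beta-1}}{m}\log\frac2\delta
+\min\left\{\frac{R_1^p}{m},\Big(\frac{R_2^p}{m}\Big)^{\frac2{2+p}}\right\},\tag{2}
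$$

*and consequently*

$$
\|\bar f_{\mathbf z}-f_\rho\|_\rho^2\lesssim
\log\frac2\delta\left(\frac{\lambda^{\beta+1}+\lambda_2+m\lambda_1\lambda+m\lambda^{\beta+2}}{m\lambda^2}
+\Big(\frac1{\lambda_1}\wedge\sqrt{\frac m{\lambda_2}}\Big)^{\frac{2p}{2+p}}\Big(\frac1m\Big)^{\frac2{2+p}}\right).\tag{3}
$$

Inequality (3) is Theorem 6 of Feng et al. (2016a). Balancing the terms of (2) gives a rate that either penalty can deliver.

**Corollary 3** *Under Assumption 1, let $\gamma=1\wedge(\beta+p+p\beta)^{-1}$. Suppose that $\lambda_1\le m^{-\gamma(1+\beta)}$ and $\lambda_2\le m^{1-\gamma(2+\beta)}$, with equality in at least one of the two. Then, with probability at least $1-\delta$,*

$$
\|\bar f_{\mathbf z}-f_\rho\|_\rho^2\lesssim m^{-\beta\gamma}\log(2/\delta).
$$

### 2.2 Comments on the Generalization Analysis for KENReg

The original analysis uses $\Omega(\alpha_{\mathbf z})\le1$ to place $f_{\mathbf z}$ in $B_R$ with $R=R_1\wedge R_2$, and then bounds the sample error uniformly over that ball. On this route one net is too crude. An $\epsilon$-net of $B_R$ costs $\epsilon+(R/\epsilon)^p/m$, whose minimum is of order $(R^p/m)^{1/(1+p)}$. The better exponent $2/(2+p)$ in (3) is obtained by chaining.

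However, $f_{\mathbf z}$ can have a large norm only by paying a large penalty. We keep this payment in the error bound as a negative term. Dilates of one $\eta$-net of $B_1$ approximate each $f$ to within about $\eta\|f\|_{\mathcal K}$, so the quantity to be controlled is

$$
C\eta\|f_{\mathbf z}\|_{\mathcal K}-\Omega(\alpha_{\mathbf z})+C\eta^{-p}/m .
$$

The $\ell^1$-penalty cancels the first term when $\eta=\lambda_1/C$, which leaves a multiple of $R_1^p/m$. The $\ell^2$-penalty reduces the first term to a multiple of $\eta^2R_2^2$. The discretization error is then *quadratic* in $\eta$, and balancing it against $\eta^{-p}/m$ produces exactly the exponent $2/(2+p)$.

## 3. Comparisons with Related Studies

The closest work is Feng et al. (2016a), which contains the only earlier proof of (3) that we know. Its central step is the concentration theorem of Wu et al. (2007), quoted there as Lemma 10. That theorem comes from the theory of local Rademacher averages (Bartlett et al., 2005), and rests on Talagrand's concentration inequality, Dudley's entropy integral and a fixed-point argument. Proposition 7 below replaces all of this with one exponential moment computation.

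The individual devices in our proof have earlier sources.

- **Comparison with ridge regression.** This is the stepping-stone technique of Wu and Zhou (2005, 2008), also used by Tong et al. (2010). Proposition 5 is a variant of Proposition 12 of Feng et al. (2016a). Proposition 6 is Bernstein's classical argument, written out.

- **A penalty that pays for a cover.** This is the idea behind the variable-distortion, variable-complexity covers of Huang et al. (2008) and Klusowski and Barron (2016), who bound the expected risk of truncated penalized least squares estimators. It is the nearest precedent for our method. Keeping the regularizer inside an oracle inequality is also standard for support vector machines (Steinwart and Christmann, 2008, Chapter 7).

- **Symmetrization with a negative quadratic term.** The second sample goes back to Vapnik and Chervonenkis (1971). Shifted and offset symmetrization appear in Wegkamp (2003), Liang et al. (2015), and Zhivotovskiy and Hanneke (2016). Symmetrization inside an exponential moment is used by Catoni (2007), Lecué and Rigollet (2014), and Kanade et al. (2022).

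Our contribution is the observation that these devices, applied to the dilates of one net, give the whole of (3), together with a direct way of carrying this out.

Later studies pursue other bounds. Feng et al. (2016b) analyze KENReg through a weighted Banach space. Shi et al. (2019) sharpen covering number estimates for $\ell^q$-regularization. Schölpple et al. (2026) prove oracle inequalities for a general class of self-regularized methods. We do not claim to improve their rates, or that Corollary 3 is optimal.

## 4. Conclusion

The generalization bound for KENReg follows from a comparison with ridge regression and two elementary exponential moment bounds. Once the penalty is retained in the error bound, the covering number is needed at one radius only. This is also why the condition $p<2$, which makes the entropy integral converge, plays no role.

## Appendix A. Definitions and Elementary Inequalities

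**Definition 4 ($\ell^2$-Empirical Covering Number)** *$\mathcal N_2(B_1,\eta)$ is the least $N$ with the following property. For every finite list $v_1,\dots,v_n\in\mathcal X$ there are $g_1,\dots,g_N\in B_1$ such that each $f\in B_1$ is within distance $\eta$ of some $g_j$ in the pseudometric*

$$
d(f,g)=\Big(\frac1n\sum_{i=1}^n|f(v_i)-g(v_i)|^2\Big)^{1/2}.
$$

The reproducing property and $|\mathcal K|\le1$ give

$$
\|f\|_\infty\le\|f\|_{\mathcal K},\qquad
\|f_\alpha\|_{\mathcal K}\le\|\alpha\|_1\le\sqrt m\,\|\alpha\|_2.\tag{4}
$$

For $z=(x,y)$, define the excess loss

$$
\ell_f(z)=(f(x)-y)^2-(f_\rho(x)-y)^2=(f(x)-f_\rho(x))(f(x)+f_\rho(x)-2y).
$$

Its mean is $\|f-f_\rho\|_\rho^2$, and its sample mean is $L_{\mathbf z}(f):=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f_\rho)$.

We use Markov's inequality in the form

$$
\mathbb Ee^{\xi}\le A\quad\Longrightarrow\quad \mathbb P(\xi>\log A+t)\le e^{-t}.\tag{5}
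$$

We also use $\cosh v\le e^{v^2/2}$ for all real $v$, and $e^v\le1+v+v^2$ for $|v|\le1$.

By strong convexity, $\alpha_{\mathbf z}$ is a continuous function of $\mathbf K=(\mathcal K(x_i,x_j))_{i,j}$ and $\mathbf y=(y_i)_i$. Hence every quantity integrated below is measurable.

## Appendix B. Error Analysis

Assumption 1 is in force throughout.

### Step 1: Bounding the Penalized Empirical Error

**Proposition 5** *For every sample, every $g\in\mathcal H_{\mathcal K}$ and every $\lambda>0$,*

$$
L_{\mathbf z}(\bar f_{\mathbf z})+\Omega(\alpha_{\mathbf z})\le L_{\mathbf z}(g)+\lambda\|g\|_{\mathcal K}^2+\frac{\lambda_1}\lambda+\frac{\lambda_2}{m\lambda^2}.
$$

**Proof** Let $a=(\mathbf K+m\lambda I)^{-1}\mathbf y$. Since $\mathbf K$ is positive semidefinite and $\|\mathbf y\|_2\le\sqrt m$, we have $\|a\|_2\le1/(\sqrt m\,\lambda)$. By (4),

$$
\Omega(a)\le\frac{\lambda_1}{\lambda}+\frac{\lambda_2}{m\lambda^2}.
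$$

The residuals are $y_i-f_a(x_i)=m\lambda a_i$, so the inequality $r^2-s^2\le2r(r-s)$ yields

$$
\mathcal E_{\mathbf z}(f_a)-\mathcal E_{\mathbf z}(g)\le2\lambda\sum_{i=1}^ma_i(g-f_a)(x_i)
=2\lambda\langle f_a,g-f_a\rangle_{\mathcal K}\le\lambda\|g\|_{\mathcal K}^2 .
$$

Projection does not increase $\mathcal E_{\mathbf z}$, because $|y_i|\le1$. Thus (1) gives $\mathcal E_{\mathbf z}(\bar f_{\mathbf z})+\Omega(\alpha_{\mathbf z})\le\mathcal E_{\mathbf z}(f_a)+\Omega(a)$, and the claim follows. ∎

### Step 2: Bounding the Sample Error of a Fixed Function

**Proposition 6** *Fix $g\in\mathcal H_{\mathcal K}$ and $t>0$, and put $b=(\|g\|_{\mathcal K}+3)^2$. With probability at least $1-e^{-t}$,*

$$
L_{\mathbf z}(g)\le2\|g-f_\rho\|_\rho^2+bt/m .
$$

**Proof** By (4) and the factorization of $\ell_g$, we have $|\ell_g|\le b$ and $\mathbb E\ell_g^2\le b\|g-f_\rho\|_\rho^2$. Hence $\mathbb Ee^{\ell_g/b}\le1+2\|g-f_\rho\|_\rho^2/b$. By independence,

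$$
\mathbb E\exp\big(mL_{\mathbf z}(g)/b\big)\le\exp\big(2m\|g-f_\rho\|_\rho^2/b\big),
$$

and (5) applies. ∎

### Step 3: Bounding the Sample Error of the Estimator

**Proposition 7** *Fix $\eta,t>0$, and put $N=\mathcal N_2(B_1,\eta)$. With probability at least $1-e^{-t}$,*

$$
\|\bar f_{\mathbf z}-f_\rho\|_\rho^2\le3L_{\mathbf z}(\bar f_{\mathbf z})+144\Big(\eta\|f_{\mathbf z}\|_{\mathcal K}+\frac{1+\log N+t}{m}\Big).
$$

**Proof** *One pair of observations.* For $f\in\mathcal H_{\mathcal K}$, put

$$
h=\bar f-f_\rho,\qquad u=3\ell_{\bar f}-h^2=h\,(2\bar f+4f_\rho-6y),
$$

so that $|u|\le12|h|$. For $z=(x,y)$ and $z'=(x',y')$, define

$$
w_f(z,z')=\frac{u(z')-u(z)-h(x)^2-h(x')^2}{144}
=\frac{3\ell_{\bar f}(z')-2h(x')^2-3\ell_{\bar f}(z)}{144}.\tag{6}
$$

Since $\frac12(u(z')-u(z))^2\le144\,(h(x)^2+h(x')^2)$, the first expression in (6) and $\cosh v\le e^{v^2/2}$ give

$$
\frac{e^{w_f(z,z')}+e^{w_f(z',z)}}2
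=\cosh\Big(\frac{u(z')-u(z)}{144}\Big)\exp\Big(-\frac{h(x)^2+h(x')^2}{144}\Big)\le1.\tag{7}
$$

Regard the second numerator in (6) as a function of the two values $\bar f(x),\bar f(x')\in[-1,1]$. Its partial derivatives are $6(y-\bar f(x))$ and $2\bar f(x')+4f_\rho(x')-6y'$, both at most $12$ in absolute value. Projection is $1$-Lipschitz, so

$$
|w_f(z,z')-w_g(z,z')|\le\tfrac1{12}\big(|f(x)-g(x)|+|f(x')-g(x')|\big).\tag{8}
$$

*One net.* For two samples $\mathbf z,\mathbf z'$ of size $m$, put

$$
W_f(\mathbf z,\mathbf z')=\sum_{i=1}^mw_f(z_i,z_i'),\qquad
V(\mathbf z,\mathbf z')=W_{f_{\mathbf z}}(\mathbf z,\mathbf z')-m\eta\|f_{\mathbf z}\|_{\mathcal K}-1 .
$$

Fix the two samples, and consider the $2^m$ arrangements obtained by swapping $z_i$ with $z_i'$ for $i$ in a subset of $\{1,\dots,m\}$. For each fixed $f$, the average of $e^{W_f}$ over these arrangements is a product of $m$ factors of the form (7). It is therefore at most $1$.

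Let $d$ be the pseudometric of Definition 4 on all $2m$ inputs, and choose an $\eta$-net $g_1,\dots,g_N$ of $B_1$. Swapping does not change $d$, so this net serves every arrangement. By (8) and the Cauchy–Schwarz inequality,

$$
|W_f-W_g|\le\frac m6\,d(f,g).
$$

Set $g_{jk}=kg_j/(m\eta)$ for integers $k\ge1$. Given $f\in\mathcal H_{\mathcal K}$, take $k=\lfloor m\eta\|f\|_{\mathcal K}\rfloor+1$. Then $m\eta f/k\in B_1$, so $d(f,g_{jk})\le k/m$ for some $j$, and

$$
W_f-m\eta\|f\|_{\mathcal K}-1\le W_{g_{jk}}+\frac k6-k .
$$

This applies to every $f$, in particular to the estimator computed from any one of the arrangements. In each arrangement, therefore,

$$
e^{V}\le\sum_{j=1}^N\sum_{k\ge1}e^{-5k/6}\,e^{W_{g_{jk}}}.
$$

The functions $g_{jk}$ do not depend on the arrangement. Hence the average of $e^V$ over the arrangements is at most $N\sum_{k\ge1}e^{-5k/6}\le N$.

*Taking expectations.* Now let $\mathbf z'$ be an independent copy of the random sample $\mathbf z$. Every swap preserves the joint law, so $\mathbb Ee^V\le N$. Jensen's inequality gives $\mathbb E\exp(\mathbb E[V\mid\mathbf z])\le N$. By the second expression in (6),

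$$
\mathbb E[V\mid\mathbf z]=\frac m{144}\Big(\|\bar f_{\mathbf z}-f_\rho\|_\rho^2-3L_{\mathbf z}(\bar f_{\mathbf z})\Big)-m\eta\|f_{\mathbf z}\|_{\mathcal K}-1 .
$$

Applying (5) to this random variable proves the proposition. ∎

### Step 4: Deriving the Generalization Bounds

**Proof of Theorem 2** By Assumption 1(iii), there is a nonrandom $g\in\mathcal H_{\mathcal K}$ with $\|g-f_\rho\|_\rho^2+\lambda\|g\|_{\mathcal K}^2\le2c_2\lambda^\beta$. For this $g$, the constant in Proposition 6 satisfies $b\lesssim1+\lambda^{\beta-1}$.

Fix $\eta>0$ and let $t=\log(2/\delta)\ge\log2$. Propositions 5, 6 and 7 together show that, with probability at least $1-\delta$,

$$
\|\bar f_{\mathbf z}-f_\rho\|_\rho^2\lesssim
\lambda^\beta+\frac{\lambda_1}\lambda+\frac{\lambda_2}{m\lambda^2}+\frac{(1+\lambda^{\beta-1})t}m+T_\eta,
$$

where

$$
T_\eta=\big(48\eta\|f_{\mathbf z}\|_{\mathcal K}-\Omega(\alpha_{\mathbf z})\big)_++\frac{\eta^{-p}}m
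$$

and $v_+=v\vee0$. Write $s=\|f_{\mathbf z}\|_{\mathcal K}$. By (4), $\Omega(\alpha_{\mathbf z})\ge s/R_1+s^2/R_2^2$. Consider two choices of $\eta$.

- If $\eta=1/(48R_1)$, the positive part vanishes, and $T_\eta\lesssim R_1^p/m$.
- If $\eta=(mR_2^2)^{-1/(2+p)}$, use $48\eta s-s^2/R_2^2\le576\,\eta^2R_2^2$. Both $\eta^2R_2^2$ and $\eta^{-p}/m$ equal $(R_2^p/m)^{2/(2+p)}$, so $T_\eta\lesssim(R_2^p/m)^{2/(2+p)}$.

Neither choice nor its bound depends on the sample, so we may select the better one in advance. This proves (2).

To deduce (3), let $S$ denote the minimum in (2). The left side of (2) is at most $4$, so $S$ may be replaced by $S\wedge1$. Since $v\wedge1\le v^{2/(2+p)}$ for $v\ge0$,

$$
S\wedge1\le\Big(\frac{(R_1\wedge R_2)^p}{m}\Big)^{\frac2{2+p}} .
$$

Also $1/m\le\lambda^\beta+\lambda^{\beta-1}/m$, as one sees by treating $\lambda\ge1$ and $\lambda<1$ separately. These two inequalities and $t\ge\log2$ turn (2) into (3). ∎

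**Proof of Corollary 3** Take $\lambda=m^{-\gamma}$, so that $1/m\le\lambda\le1$ and $1/m\le\lambda^{\beta+p+p\beta}$. The first four terms of (2) are then $\lesssim\lambda^\beta\log(2/\delta)$. If $\lambda_1=\lambda^{1+\beta}$, then $R_1^p/m\le\lambda^\beta$. If $\lambda_2=m\lambda^{2+\beta}$, then $R_2^p/m\le\lambda^{\beta(2+p)/2}$. In either case the last term of (2) is at most $\lambda^\beta$. ∎
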